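\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Rigidity and Branch Cost of Mixed IQP-QCBMs with Bounded Gate Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixed IQP-QCBM is a generative model that draws each sample from one of
several instantaneous quantum polynomial-time (IQP) circuits, called branches.
Its known trainability guarantees hold for polynomially many branches, while
its known universality constructions use exponentially many. We prove that, at
bounded gate order, exponentially many are needed for some of the simplest
locally correlated targets. Our lower bounds allow arbitrary angles, all-to-all
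connectivity, and any number of hidden qubits in each branch. They rest on a
rigidity property. In a two-body branch, neighbor correlations of at least
$\tau>1/2$ along a chain force long-range order on that chain, and the constant
$1/2$ is optimal. With $k$-body gates the same happens above a threshold
$1-2^{-O(k)}$. As a result, a mixture of $2^{o(n)}$ two-body branches has
constant Wasserstein error per site on the $n$-site symmetric Markov chain with
correlation in $(1/2,1)$, and on the zero-field square-lattice Ising model at
temperatures $T_c\le T<T_*\approx2.64$. For every fixed $k$ the Ising bound also
holds at sufficiently low positive temperature. For the Markov chain with flip
probability $\varepsilon$ we determine the trade-off between mixture size, gate
order, and error $\eta$. With $\bar\eta=\max\{\varepsilon,\eta\}\le1/2$ and
$n\to\infty$, the number of ancillas needed per domain wall lies between
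$\log_2(1/\bar\eta)-O(k)$ and $\max\{\log_2(1/\bar\eta)-k,0\}+5$. For fixed $k$,
$0<\eta\le\varepsilon$, and $\varepsilon\to0$, the ancilla count is
asymptotically the entropy of the target, which is also the cost of a classical
lookup table.
\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit Born machine (QCBM) represents a distribution by the
measurement outcomes of a parametrized circuit. Circuits of the
\emph{instantaneous quantum polynomial-time} (IQP) type~\cite{shepherd} are a
popular choice. Their Pauli-$Z$ correlators can be estimated
classically~\cite{vdn}, so they can be trained without quantum
hardware~\cite{recio}, although sampling from them is believed to be hard in the
worst case~\cite{bjs}.

These circuits are not universal~\cite{recio}. Unmeasured qubits restore
universality if gates of arbitrary order are allowed~\cite{kurkin}, but not if
gates act on at most two qubits~\cite{bako}. Slim \emph{et al.}~\cite{slim}
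proposed to mix several low-order circuits, with an ancilla register selecting
one of them. Lee and Kim~\cite{leekim} call the components \emph{branches}. They
prove local trainability guarantees for polynomially many two-body branches, and
they observe that the best trained mixtures show \emph{mode separation}, with
each branch covering its own part of the data.

The mixture is universal, because one branch can be spent on each string. Lee
and Kim ask whether far fewer branches suffice for structured data, and they
leave the trade-off between mixture size and modeling power open. The
non-universality results above do not answer this, since they concern single
circuits. We split the problem into two questions: which correlations one branch
can produce, and how many branches are needed to produce the others.

For the first question we prove that strong correlations in a branch are
\emph{rigid}. In a Markov chain, small disagreements between neighbors accumulate
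until distant sites are independent. In a two-body branch this cannot happen once
neighbor correlations are bounded below by a constant larger than $1/2$
(Theorem~\ref{thm:two}). The value $1/2$ is sharp. A branch with $k$-body gates
is rigid above a threshold $1-2^{-O(k)}$ (Theorem~\ref{thm:k}). Neither statement
depends on the angles, the interaction graph, or the number of hidden qubits.

For the second question we turn rigidity into lower bounds. Two-body mixtures
need $2^{\Omega(n)}$ branches to reach a small constant error per site on
symmetric Markov chains with correlation in $(1/2,1)$. The same holds for the
square-lattice Ising model in a temperature interval that contains the critical
point and, for every fixed gate order, at low enough temperature
(Theorem~\ref{thm:exp} and Corollary~\ref{cor:targets}). For these targets no
accurate model lies in the polynomial regime of Ref.~\cite{leekim}. For the
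Markov chain we give upper and lower bounds that differ by $O(k)$ ancillas per
domain wall (Theorem~\ref{thm:tradeoff}). At high accuracy, long correlation
length, and fixed $k$, they show that the branch label must carry almost all the
entropy of the sample. We know of no earlier lower bound on the number of
branches for a Markov chain or an Ising model.

Section~\ref{sec:model} defines the model and the error measure.
Section~\ref{sec:rigid} treats one branch and Sec.~\ref{sec:cost} treats
mixtures. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the limits of the
results and conclude. Complete proofs are in the appendices.

\section{\label{sec:model}Mixed IQP-QCBM}

\subsection{Branches, ancillas, and hidden qubits}

Fix $k\ge2$. A \emph{branch of order $k$} acts on a finite set of qubits
$V\supseteq[n]$. It applies
\begin{equation}
U=\exp\Big(i\sum_{G\subseteq V,\;1\le|G|\le k}\theta_GX_G\Big),
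\qquad X_G=\prod_{j\in G}X_j,
\end{equation}
to the all-zero state and measures the \emph{visible} qubits $[n]$ in the $Z$
basis. We record the outcome as spins $\bm x\in\{\pm1\}^n$. The remaining qubits
are \emph{hidden} and are discarded. The real angles $\theta_G$ and the size of
$V$ are unrestricted.

A \emph{mixture} of $L$ branches has distribution $p=\sum_\ell\pi_\ell p_\ell$,
with arbitrary weights $\pi_\ell$. It can be run with $\lceil\log_2L\rceil$
\emph{ancillas} that hold the label $\ell$~\cite{slim,leekim}. Ancillas may
control the angles in any way and do not count toward the gate order, whereas
hidden qubits do count. The model of Ref.~\cite{leekim} is the case $k=2$,
$V=[n]$.

\subsection{Correlators}

In the $X$ basis the state of a branch is the function
\begin{equation}
u(s)=e^{i\varphi(s)},\qquad \varphi(s)=\sum_G\theta_G\prod_{j\in G}s_j,
\end{equation}
on $\{\pm1\}^V$. Norms and expectations over $s$ use the uniform measure, and
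$\widehat f(G)$ is the coefficient of $s_G=\prod_{j\in G}s_j$ in $f$. If all
qubits are measured, the set of those with outcome $-1$ equals $G$ with
probability $|\widehat u(G)|^2$. Write $s^A$ for $s$ with the signs in $A$
reversed. The correlators are~\cite{vdn}
\begin{equation}\label{eq:z}
z_A=\E\prod_{j\in A}x_j=\E_s\frac{u(s^A)}{u(s)}.
\end{equation}
We abbreviate $z_{\{i,j\}}$ to $z_{ij}$ and set $z_{ii}=1$. The
\emph{disagreement} $d_{ij}=\Pr[x_i\ne x_j]=(1-z_{ij})/2$ obeys the triangle
inequality.

\subsection{Error and branch cost}

We compare $p$ with a target $\mu$ in the Wasserstein distance per site,
\begin{equation}
\bar d(p,\mu)=\frac1n\min\E\,d_H(\bm x,\bm y),
\end{equation}
where $d_H$ is the Hamming distance and the minimum is over couplings of
$\bm x\sim p$ and $\bm y\sim\mu$. This is the smallest fraction of bits that must
be changed to turn model samples into target samples. Since $\bar d\le\TV$, every
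lower bound on $\bar d$ also bounds the total variation distance. We extend each
coupling to include the label $\ell$ of the branch that produced $\bm x$.

The \emph{branch cost} $\mathcal A_k(\mu,\eta)$ is the least value of $\log_2L$
over mixtures of order-$k$ branches with $\bar d(p,\mu)\le\eta$. Up to rounding,
it is the number of ancillas required.

Our basic target is the symmetric Markov chain $\mu_{\varepsilon,n}$. Its first
spin is uniform, and each step flips the spin independently with probability
$\varepsilon$. A flip is called a \emph{wall}. The neighbor correlation is
$1-2\varepsilon$, and the entropy is $\varepsilon n[\log_2(1/\varepsilon)+O(1)]$
for large $n$.

\section{\label{sec:rigid}Rigidity of a single branch}

\subsection{The threshold for two-body gates}

\begin{theorem}[Sharp rigidity threshold]\label{thm:two}
(a) Let $\tau>1/2$. Let $K$ be a set of at least three visible sites of an
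order-$2$ branch, and suppose that the pairs with $|z_{ij}|\ge\tau$ form a
connected graph on $K$. Then every nonempty $J\subseteq K$ satisfies
\begin{equation}\label{eq:lro}
\frac1{|J|^2}\sum_{i,j\in J}|z_{ij}|\ \ge\ (2\tau-1)^2 .
\end{equation}
(b) For every $\tau<1/2$ there is an integer $R$ with the following property. On
each ring of $n>4R$ sites there is a translation-invariant order-$2$ branch,
without hidden qubits, in which the spins have mean zero, neighbors have
correlation at least $\tau$, and sets at distance greater than $2R$ are
independent.
\end{theorem}

The right side of Eq.~\eqref{eq:lro} does not depend on how far apart the sites
of $J$ are. Thus neighbors in a two-body branch can agree almost $75\%$ of the
time without long-range order, but not $76\%$ of the time.

\emph{Proof sketch.} The correlators are inner products of the unit vectors
$v_i(s)=u(s^i)/u(s)$. A pair with $|z_{ij}|>1/2$ determines a rounding of the
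angles at $i$ and $j$ to Clifford values. A parity constraint and the
Cauchy--Schwarz inequality force overlapping pairs to round in the same way. All
$v_i$ with $i\in K$ then have overlap at least $2\tau-1$ with one fixed
character. See Appendix~\ref{app:two}.

\subsection{Higher gate order}

Throughout, let
\begin{equation}
\varepsilon_k=\frac{9^{-k}}{32k^2}.
\end{equation}

\begin{theorem}[Rigidity at order $k$]\label{thm:k}
Let $i_0,\dots,i_m$ be distinct visible sites of an order-$k$ branch. Suppose
that every step has $e_t:=d_{i_{t-1}i_t}\le\varepsilon\le\varepsilon_k$. Then for
all $a,b$,
\begin{equation}\label{eq:k}
d_{i_ai_b}\le3k^2\varepsilon
\quad\text{and}\quad
d_{i_ai_b}\le2k(E_a+E_b),
\end{equation}
where $E_a$ is the sum of $e_t$ over the steps of the path with $a-k<t\le a+k$.
\end{theorem}

The triangle inequality alone gives $|a-b|\,\varepsilon$. The theorem replaces
the length of the path by a constant.

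\emph{Proof sketch.} If $d_{ij}$ is small, the phase of $u(s^j)/u(s^i)$ equals,
modulo $2\pi$, a unique polynomial of degree at most $k$ with small norm. These
polynomials add exactly along the path. Each monomial involves at most $k$ sites,
so its coefficient can be read off from one of $k$ nearby pairs. See
Appendix~\ref{app:k}.

\section{\label{sec:cost}Branch cost of locally correlated targets}

\subsection{Exponentially many branches}

A mixture can reproduce any one window of sites, so the obstruction has to come
from many windows at once. The \emph{pattern} of a string on a window is its
restriction to that window, taken up to a global sign. The law of the pattern
carries the same information as the even correlators of the window.

\begin{assumption}[Decoupled windows]\label{as:win}
There are $m$ disjoint windows, each an ordered list of $R\ge3$ sites, and a
finite-valued random variable $\omega$ defined jointly with $\bm y\sim\mu$. Given
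any value of $\omega$, the patterns of the windows are independent, consecutive
sites of a window have $\E y_iy_j\ge\tau$, and each window has
$R^{-2}\sum_{i,j}|\E y_iy_j|\le\chi$.
\end{assumption}

\begin{theorem}[Exponential branch cost]\label{thm:exp}
Let $\mu$ satisfy Assumption~\ref{as:win}, and suppose that one of the following
holds.
\begin{enumerate}
\item[(i)] $k=2$, $\tau>1/2$, and $\delta:=[(2\tau-1)^2-\chi]/10>0$.
\item[(ii)] $\tau\ge1-\varepsilon_k$, $\chi\le9/10$, and
$\delta:=\varepsilon_k/2$.
\end{enumerate}
Then every mixture $p$ of $L$ order-$k$ branches satisfies
\begin{equation}\label{eq:exp}
\bar d(p,\mu)\ \ge\ \frac mn\left(\delta-\sqrt{\frac{\ln L}{2m}}\right).
\end{equation}
\end{theorem}

\emph{Proof sketch.} By rigidity, each branch is wrong on every window. The label
holds at most $\ln L$ nats, so conditioning on it changes the target law on few
windows. See Appendix~\ref{app:mix}.

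For the zero-field Ising model on the square lattice with unit coupling, let
$M(T)$ be the spontaneous magnetization and $\tau(T)$ the neighbor correlation in
infinite volume. Here $M(T)=0$ for $T\ge T_c\approx2.269$. The function $\tau(T)$
decreases through $1/\sqrt2$ at $T_c$ and reaches $1/2$ at
$T_*\approx2.64$~\cite{onsager,fv}.

\begin{corollary}[Natural targets]\label{cor:targets}
In each case below there is $c>0$ such that, for all large $n$, every mixture of
at most $2^{cn}$ order-$k$ branches has $\bar d(p,\mu)\ge c$.
\begin{enumerate}
\item[(a)] $\mu=\mu_{\varepsilon,n}$, where $k=2$ and $0<\varepsilon<1/4$, or $k$
is arbitrary and $0<\varepsilon\le\varepsilon_k/2$.
\item[(b)] $\mu$ is the restriction to a cube of a fixed stationary, mean-zero,
finitely dependent spin field on $\mathbb Z^D$. Its neighbor correlation along
some axis exceeds $1/2$ with $k=2$, or is at least $1-\varepsilon_k$ with $k$
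arbitrary.
\item[(c)] $k=2$, and $\mu$ is the zero-field Ising model on a
$\sqrt n\times\sqrt n$ square, with any boundary condition, at a fixed
temperature with $M(T)<2\tau(T)-1$. This includes $T_c\le T<T_*$.
\item[(d)] $k$ is arbitrary, and $\mu$ is the same model at a fixed temperature
$0<T<T_k$, where $T_k>0$ depends only on $k$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:two}(b), the constant $1/2$ in case (b) cannot be lowered.
Case (d) needs a further argument, because a cold Ising model does have
long-range order. The cost of flipping a droplet grows with its perimeter in the
Ising model, but with its area in a rigid branch. Hence assigning a branch to
each magnetization sector does not suffice.

The Markov chain and the Ising model are exact marginals of restricted Boltzmann
machines with one hidden unit per edge, since
$\cosh[g(y_i+y_j)]\propto e^{y_iy_j/T}$ when $\cosh2g=e^{2/T}$. The corollary
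therefore separates the mixture exponentially from the classical baseline used in
Ref.~\cite{leekim}.

\subsection{Mode separation is forced on smooth data}

Rigidity also constrains what each branch of an accurate mixture looks like. The
next statement holds for every target.

\begin{proposition}[Branches act as templates]\label{prop:template}
Let $\bm y$ be a random string with at most $w$ walls on average. Couple it to
the output $\bm x$ of a mixture of order-$k$ branches so that
$\E d_H(\bm x,\bm y)\le v$. Then each branch has a fixed set of steps, called its
\emph{cuts}, with two properties. The $\pi$-averaged number of cuts is at most
$(w+2v)/\varepsilon_k$. There is a random string $\widehat{\bm y}$, with walls
only at the cuts of branch $\ell$, such that
\begin{equation}
\E d_H(\bm y,\widehat{\bm y})\le8k^2(w+2v)+2v .
\end{equation}
\end{proposition}

For $w,v\ll\varepsilon_kn$, each branch is thus tied to a sparse set of possible
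wall positions, and samples with walls in other places must be served by other
branches. The proof is in Appendix~\ref{app:trade}.

\subsection{The trade-off between size, order, and error}

\begin{theorem}[Branch cost of the Markov chain]\label{thm:tradeoff}
There is a universal constant $C$ such that, for all $k\ge2$ and
$\varepsilon,\eta\in(0,1/2]$, with $\bar\eta=\max\{\varepsilon,\eta\}$,
\begin{align}
\liminf_{n\to\infty}\frac{\mathcal A_k(\mu_{\varepsilon,n},\eta)}{\varepsilon n}
&\ge\log_2\frac1{\bar\eta}-k\log_29-C\log_2k,\label{eq:lower}\\
\limsup_{n\to\infty}\frac{\mathcal A_k(\mu_{\varepsilon,n},\eta)}{\varepsilon n}
&\le\max\Big\{\log_2\frac1{\bar\eta}-k,\,0\Big\}+5.\label{eq:upper}
\end{align}
The lower bound also holds with $\log_2L$ replaced by the mutual information
$I(\ell;\bm y)$, in bits, under any coupling with error at most $\eta$ per site.
Mixtures of deterministic strings achieve the rate $\log_2(1/\bar\eta)+4$.
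\end{theorem}

The expected number of walls is about $\varepsilon n$. A lookup table spends
$\log_2(1/\bar\eta)+O(1)$ bits on each. Two-body quantum branches save only a
bounded number of these bits, and order-$k$ branches save $O(k)$. For fixed $k$
and $\eta\le\varepsilon$, the ratio of the branch cost to the entropy of the
target tends to one when first $n\to\infty$ and then $\varepsilon\to0$. Reducing
the cost to $O(1)$ ancillas per wall requires gate order
$\Omega(\log(1/\bar\eta))$, and order $\log_2(1/\bar\eta)$ is enough.

\emph{Proof sketch.} By Proposition~\ref{prop:template}, most walls lie near the
cuts of their branch, and there are only $2^{O(k)}$ cuts per wall. The label must
supply the remaining information about each position. For the upper bound, the
label lists candidate positions and $k-1$ hidden qubits decide whether each
candidate is used. See Appendix~\ref{app:trade}.

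\section{\label{sec:disc}Discussion}

The lower bounds concern representation, so no initialization or optimizer can
avoid them. They are also invisible to the usual training loss, the squared
maximum mean discrepancy (MMD$^2$). For any target and any kernel equal to one on
the diagonal, a uniform mixture of $L$ independently sampled strings has expected
MMD$^2$ at most $1/L$. A polynomial mixture can therefore have vanishing MMD$^2$
on the targets of Corollary~\ref{cor:targets}, even though every such mixture has
constant error per site. This complements work on classical surrogates for trained
IQP models~\cite{spoof,sampleable}, which asks whether a sampler can match the
model. Here it is the model that cannot match the data.

The results are asymptotic and the constants are small. They make no prediction
for the $16$-site experiments of Ref.~\cite{leekim}. They bound total variation
below by a constant, and we do not prove that it tends to one. For the Ising model
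with two-body gates, the temperatures $T\ge T_*$ remain open, as do those between
$T_2$ and the range of Corollary~\ref{cor:targets}(c). The rigidity threshold is
sharp only for $k=2$, and the coefficient of $k$ in Theorem~\ref{thm:tradeoff} is
determined only between $1$ and $\log_29$.

A bound on the gate order is essential. The Markov chain is the output of one IQP
circuit with the generators $X_tX_{t+1}\cdots X_n$. Circuits with other
single-qubit layers~\cite{bako,funck} are also outside our model. Exponentially
many branches can be indexed efficiently by a classical generative network, as in
Ref.~\cite{funck}. For the branches studied here, Theorem~\ref{thm:tradeoff} shows
that such a network would generate almost all the entropy of a slowly varying
chain by itself.

\section{\label{sec:concl}Conclusion}

An IQP branch of bounded gate order cannot combine sufficiently strong neighbor
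correlation with decay at long distance. For two-body gates the boundary is a
correlation of exactly $1/2$. Mixing removes this obstruction only at exponential
cost for strongly correlated Markov chains, finitely dependent fields, and the
critical Ising model. On slowly varying chains the optimal mixture size agrees to
leading order with that of a lookup table. Accurate generation of such data
therefore calls for higher gate order or a different circuit family.

\clearpage
\onecolumngrid
\appendix

\section{\label{app:two}The two-body threshold: proofs}

\subsection{Pair correlators}

We first remove the one-body terms. Add a hidden qubit $0$ and replace each
$\theta_js_j$ by $\theta_js_js_0$. Discarding qubit $0$ gives an equal mixture of
the circuits with phases $\varphi(s)$ and $\varphi(-s)$. Their Fourier
coefficients differ only in sign, so the output law is unchanged. We may thus
assume $\varphi=\sum_{\{i,r\}}\theta_{ir}s_is_r$.

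Put $\alpha_{ir}=\alpha_{ri}=2\theta_{ir}$, $f_0=|\cos|$, and $f_1=|\sin|$. Define
\begin{equation}
v_i(s)=\frac{u(s^i)}{u(s)}=\prod_{r\ne i}\big(\cos\alpha_{ir}-\mathrm i\,s_is_r\sin\alpha_{ir}\big).
\end{equation}
By Eq.~\eqref{eq:z} and the substitution $s\to s^i$, we have
$z_{ij}=\E\,\overline{v_i}v_j$. The factors containing $\alpha_{ij}$ cancel.
Averaging over the other $s_r$ and then over $s_i,s_j$ gives, for $i\ne j$,
\begin{equation}\label{eq:PP}
z_{ij}=\tfrac12(P^++P^-),\qquad P^\pm=\prod_{r\ne i,j}\cos(\alpha_{ir}\pm\alpha_{jr}).
\end{equation}
Expanding the product for $v_i$ shows that every $S\subseteq V$ of even size has
\begin{equation}\label{eq:vhat}
|\widehat v_i(S)|=\prod_{r\ne i}f_{\bm1[r\in S]}(\alpha_{ir}).
\end{equation}

Call $e=\{i,j\}$ \emph{strong} if $|z_{ij}|\ge\tau>1/2$. For $r\notin e$, set
$\sigma_e(r)=0$ if
$|\cos\alpha_{ir}\cos\alpha_{jr}|\ge|\sin\alpha_{ir}\sin\alpha_{jr}|$, and
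$\sigma_e(r)=1$ otherwise. We say that $e$ gives the \emph{type} $\sigma_e(r)$ to
the angles $\alpha_{ir}$ and $\alpha_{jr}$ at coordinate $r$.

\begin{lemma}[Types of a strong pair]\label{lem:types}
Let $e$ be strong. Then:
\begin{enumerate}
\item[(i)] the number of $r\notin e$ with $\sigma_e(r)=1$ is even;
\item[(ii)] $\prod_{r\notin e}f_{\sigma_e(r)}(\alpha_{ir})^2\ge2\tau-1$ for each
$i\in e$;
\item[(iii)] $f_{\sigma_e(r)}(\alpha_{ar})\,f_{\sigma_e(r')}(\alpha_{a'r'})>1/2$
for all distinct $r,r'\notin e$ and all $a,a'\in e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=\{i,j\}$. Since $|P^\pm|\le1$ and $|P^++P^-|>1$, the two products have the
same sign. Hence $P^+P^-\ge|P^+|+|P^-|-1\ge2\tau-1>0$. Put
\[
F_r=f_{\sigma_e(r)}(\alpha_{ir})f_{\sigma_e(r)}(\alpha_{jr}),\qquad
G_r=f_{1-\sigma_e(r)}(\alpha_{ir})f_{1-\sigma_e(r)}(\alpha_{jr}),
\]
so that $F_r\ge G_r$. Then $P^+P^-=\prod_r(-1)^{\sigma_e(r)}(F_r^2-G_r^2)$. Its
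sign gives (i), and its size gives (ii).

For (iii), the two numbers $|\cos(\alpha_{ir}\pm\alpha_{jr})|$ are $F_r+G_r$ and
$F_r-G_r$ in some order. Bound all factors of Eq.~\eqref{eq:PP} other than $r,r'$
by one. The rearrangement inequality gives
\[
|z_{ij}|\le\tfrac12\big[(F_r+G_r)(F_{r'}+G_{r'})+(F_r-G_r)(F_{r'}-G_{r'})\big]
=F_rF_{r'}+G_rG_{r'}.
\]
Let $b$ be the product in (iii), and let $c$ be the same product with both types
reversed. Define $b',c'$ in the same way from the other two angles at these
coordinates. Then $bb'=F_rF_{r'}\ge G_rG_{r'}=cc'$. By Cauchy--Schwarz,
$b+c\le1$ and $b'+c'\le1$. Suppose that $b\le1/2$. If $b'\le1/2$, then
$|z_{ij}|\le2bb'\le1/2$. If $b'>1/2$, then
\[
|z_{ij}|\le bb'+(1-b)(1-b')=\tfrac12+2(b-\tfrac12)(b'-\tfrac12)\le\tfrac12 .
\]
Both cases contradict $|z_{ij}|>1/2$.
\end{proof}

Part (iii) and the inequality $b+c\le1$ have the following consequence.
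\begin{quote}
$(\star)$ Suppose that two strong pairs each give types to the same two angles,
each at two distinct coordinates. Then they cannot disagree on both angles.
\end{quote}

\subsection{Proof of Theorem~\ref{thm:two}(a)}

Fix a spanning tree of $K$ whose edges are strong.

\emph{Step 1 (adjacent edges).} Let $e=\{i,j\}$ and $e'=\{j,l\}$ be distinct tree
edges. Consider the list consisting of the angles $\alpha_{jr}$ with
$r\notin\{i,j,l\}$ and the angle $\alpha_{il}$. The edge $e$ gives types to this
list, using each of its coordinates once, with $\alpha_{il}$ at coordinate $l$. So
does $e'$, with $\alpha_{il}$ at coordinate $i$. Both assignments contain an even
number of ones. If they differed, they would differ in two places, contrary to
$(\star)$. Therefore
\begin{equation}\label{eq:adj}
\sigma_e(r)=\sigma_{e'}(r)\quad(r\notin\{i,j,l\}),\qquad\sigma_e(l)=\sigma_{e'}(i).
\end{equation}

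\emph{Step 2 (neighbors of one edge).} Let $e=\{i,j\}$ be a tree edge. We claim
that $\sigma_e(l)$ is the same for all $l\notin e$ adjacent to $e$ in the tree. If
$l$ and $l'$ are both adjacent to $j$, Eq.~\eqref{eq:adj} gives
\[
\sigma_e(l')=\sigma_{\{j,l\}}(l')=\sigma_{\{j,l'\}}(l)=\sigma_e(l).
\]
The same applies at $i$. It remains to treat a path $l',i,j,l$. By
Eq.~\eqref{eq:adj}, the edge $\{l',i\}$ gives the angles
$(\alpha_{ij},\alpha_{ll'})$, at coordinates $(j,l)$, the types
$(\sigma_e(l'),\sigma_e(l))$. The edge $\{j,l\}$ gives the same angles, at
coordinates $(i,l')$, the types $(\sigma_e(l),\sigma_e(l'))$. By $(\star)$,
$\sigma_e(l)=\sigma_e(l')$. Call the common value $\kappa_e$. It exists because
$|K|\ge3$.

\emph{Step 3 (one character).} Let $S_e=\{r\notin e:\sigma_e(r)=1\}$ if
$\kappa_e=0$, and add both ends of $e$ to this set if $\kappa_e=1$. The size of
$S_e$ is even. For adjacent edges $e,e'$, Eq.~\eqref{eq:adj} gives
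$\kappa_e=\kappa_{e'}$ and then $S_e=S_{e'}$. All tree edges therefore define the
same set $S$.

\emph{Step 4 (overlap).} Take $i\in K$ and a tree edge $e=\{i,j\}$. By
Lemma~\ref{lem:types}(ii), the factors with $r\ne j$ in Eq.~\eqref{eq:vhat} have
product at least $\sqrt{2\tau-1}$. A tree edge adjacent to $e$ contains exactly
one of $i,j$, and it gives $\alpha_{ij}$ the type $\bm1[i\in S]=\bm1[j\in S]$. By
Lemma~\ref{lem:types}(ii) for that edge, the remaining factor is also at least
$\sqrt{2\tau-1}$. Thus $|\widehat v_i(S)|\ge2\tau-1$. Choose unit complex numbers
$\xi_i$ with $\xi_i\widehat v_i(S)\ge0$. Then
\[
(2\tau-1)^2|J|^2\le\Big|\sum_{i\in J}\xi_i\widehat v_i(S)\Big|^2
\le\Big\|\sum_{i\in J}\xi_iv_i\Big\|_2^2\le\sum_{i,j\in J}|z_{ij}|.
\]
This proves part (a). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}(b)}

Set $\theta_j=\pi/4$ at every site. Set $\theta_{jr}=\alpha/2$ when the ring
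distance between $j$ and $r$ is at most $R$, and $\theta_{jr}=0$ otherwise. In the
notation above $\alpha_{j0}=\pi/2$, so $\E x_j=\prod_r\cos\alpha_{jr}=0$. Apart
from qubit $0$ and each other, the sites $j$ and $j+1$ have $2R-2$ common partners
and one private partner each. Equation~\eqref{eq:PP} gives
\[
z_{j,j+1}=\tfrac12\cos^2\!\alpha\,\big(1-\cos^{2R-2}2\alpha\big).
\]
This exceeds $\tau$ if we first take $\alpha>0$ small and then $R$ large. Finally,
let $A$ and $B$ be at distance greater than $2R$. In the original circuit,
$u(s^{A\cup B})/u(s)$ is the product of $u(s^A)/u(s)$ and $u(s^B)/u(s)$, and these
depend on disjoint sets of variables. Hence $z_{A\cup B}=z_Az_B$. The same holds
for all subsets of $A$ and $B$, which proves independence. \hfill$\square$

\section{\label{app:k}Rigidity at order $k$: proofs}

We use two standard facts about a real multilinear polynomial $Q$ of degree at
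most $k$ on the cube~\cite{odonnell}. First, hypercontractivity gives
$\|Q\|_q\le(q-1)^{k/2}\|Q\|_2$ for $q\ge2$. Second, if $Q\ne0$, then $Q$ is
nonzero on at least a fraction $2^{-k}$ of the cube. In particular,
\begin{equation}\label{eq:unique}
e^{iQ}\equiv1\ \text{ and }\ \|Q\|_2<2\pi\,2^{-k/2}\quad\Longrightarrow\quad Q=0 .
\end{equation}

\subsection{Lifting a phase}

The next lemma is a periodic analog of stability theorems of Kindler--Safra type.
The idea of sharpening a crude bound by hypercontractivity comes from that
literature; see Claim~4.3 of Ref.~\cite{dfh}, and Ref.~\cite{kk}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $P$ be a real polynomial of degree at most $k\ge0$ on $\{\pm1\}^N$, with
$\gamma:=\|e^{iP}-1\|_2^2\le9^{-k}/2$. Then there is a real polynomial $Q$ of
degree at most $k$ with $e^{iQ}\equiv e^{iP}$ and $\|Q\|_2^2\le2\gamma$.
\end{lemma}

\begin{proof}
We use induction on $N$, for all $k$ at once. We first find $Q$ with
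$\|Q\|_2^2\le12\gamma$. If $P$ is constant, take its representative in
$[-\pi,\pi]$, which has $Q^2\le\pi^2\gamma/4$.

Otherwise let $P_\pm$ be the restrictions to $s_N=\pm1$, and let $\gamma_\pm$ be
their errors. These have mean $\gamma$, and by symmetry we may assume
$\gamma_+\le\gamma$. The difference $D=P_--P_+$ has degree at most $k-1$, and
\[
\|e^{iD}-1\|_2^2\le(\sqrt{\gamma_+}+\sqrt{\gamma_-})^2\le4\gamma\le9^{-(k-1)}/2 .
\]
By induction, $P_+$ and $D$ have lifts $Q_+$ and $Q_D$, of degrees at most $k$ and
$k-1$, with $\|Q_+\|_2^2\le2\gamma$ and $\|Q_D\|_2^2\le8\gamma$. Then
$Q=Q_++\frac12(1-s_N)Q_D$ has degree at most $k$ and satisfies
$e^{iQ}\equiv e^{iP}$. Also $\|Q\|_2^2\le(\sqrt2+2)^2\gamma\le12\gamma$.

In both cases, the inequality $|e^{it}-1|^2\ge t^2-t^4/12$ and hypercontractivity
give
\[
\gamma\ge\|Q\|_2^2\big(1-9^k\|Q\|_2^2/12\big)\ge\|Q\|_2^2\,(1-9^k\gamma)\ge\tfrac12\|Q\|_2^2 .\qedhere
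\]
\end{proof}

\subsection{A small-angle form for correlated sites}

\begin{lemma}[Small-angle form]\label{lem:small}
Let $K$ be a set of more than $k$ visible sites of an order-$k$ branch, with
$d_{ij}\le9^{-k}/8$ for all $i,j\in K$. Then there are real numbers $c_G$, indexed
by the sets $G$ with $|G|\le k$ that meet $K$, such that the polynomials
$\Phi_i=\sum_{G\ni i}c_Gs_G$ satisfy, for all $i,j\in K$:
\begin{enumerate}
\item[(i)] $u(s^j)/u(s^i)=e^{i(\Phi_j(s)-\Phi_i(s))}$;
\item[(ii)] $\|\Phi_i\|_2^2\le8\sum_{l\in J}d_{il}$ for every
$J\subseteq K\setminus\{i\}$ of size $k$;
\item[(iii)] $4d_{ij}\le\|\Phi_i\|_2^2+\|\Phi_j\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_{ij}(s)=u(s^j)/u(s^i)$ has a phase of degree at most $k$ and has
mean $z_{ij}$. Thus $\|g_{ij}-1\|_2^2=4d_{ij}$. Lemma~\ref{lem:lift} gives
$g_{ij}=e^{iQ_{ij}}$ with
\[
4d_{ij}\le\|Q_{ij}\|_2^2\le8d_{ij}\le9^{-k},
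\]
where the first inequality uses $|e^{it}-1|\le|t|$. A signed sum of three such
polynomials has norm at most $3\cdot3^{-k}$, so Eq.~\eqref{eq:unique} applies to
it. The identities $g_{ij}g_{jl}=g_{il}$ and $g_{ij}(s^{\{i,j\}})g_{ij}(s)=1$ then
give
\[
Q_{ij}+Q_{jl}=Q_{il},\qquad Q_{ij}(s^{\{i,j\}})=-Q_{ij}(s).
\]
By the second identity, $\widehat Q_{ij}(G)=0$ unless $G$ contains exactly one of
$i,j$.

Fix $G$ with $|G|\le k$, and pick $o\in K\setminus G$. Consider the function
$j\mapsto\widehat Q_{oj}(G)$ on $K$. It vanishes on $K\setminus G$. It is constant
on $K\cap G$, because the difference of two values there is
$\widehat Q_{ij}(G)=0$. Call this constant $c_G$. Then
\[
\widehat Q_{ij}(G)=c_G\big(\bm1[j\in G]-\bm1[i\in G]\big),
\]
so $Q_{ij}=\Phi_j-\Phi_i$. This proves (i), and Parseval's identity gives (iii).
For (ii), each $G\ni i$ has at most $k-1$ other elements, so it misses some
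$l\in J$. Then $c_G^2=\widehat Q_{il}(G)^2$. Summing over $G$ gives
$\|\Phi_i\|_2^2\le\sum_{l\in J}\|Q_{il}\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
If $m\le k$, the triangle inequality gives both bounds. For $m>k$ we use induction
on $m$. All pairs among $i_0,\dots,i_{m-1}$ have disagreement at most
$3k^2\varepsilon$. Hence all pairs among $i_0,\dots,i_m$ have disagreement at most
$(3k^2+1)\varepsilon\le9^{-k}/8$, and Lemma~\ref{lem:small} applies to the whole
path. For each $a$, let $J_a$ consist of the $k$ sites nearest to $i_a$ along the
path. Parts (ii) and (iii) give
\[
d_{i_ai_b}\le2\sum_{l\in J_a}d_{i_al}+2\sum_{l\in J_b}d_{i_bl}.
\]
By the triangle inequality, the first sum is at most $kE_a$, and it is also at
most $\frac12k(k+1)\varepsilon$. The same holds for the second sum with $E_b$.
Since $2k(k+1)\le3k^2$, both bounds follow.
\end{proof}

\subsection{Droplets}

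\begin{lemma}[Area cost of a droplet]\label{lem:drop}
Let $K$ be the disjoint union of sets $A$ and $A'$ of visible sites with
$|A|=|A'|>k$, and put $q=\lceil|A|/k\rceil$. Let $\mathcal D$ be the event that
$\bm x$ takes one value on all of $A$ and the opposite value on all of $A'$. If an
order-$k$ branch has $d_{ij}\le\gamma\le9^{-k}/8$ for all $i,j\in K$, then
$\Pr[\mathcal D]\le C'\gamma^q$, where $C'$ depends only on $k$ and $|A|$.
\end{lemma}

\begin{proof}
Take the numbers $c_G$ of Lemma~\ref{lem:small}. Define a second branch by
$\varphi'=-\frac12\sum_Gc_Gs_G$ and $u'=e^{i\varphi'}$. Then
$\varphi'(s^j)-\varphi'(s)=\Phi_j$ for $j\in K$. By Lemma~\ref{lem:small}(i),
$u/u'$ is invariant under flipping any two signs in $K$, and hence under flipping
any even number of them. By Eq.~\eqref{eq:z}, the two branches have the same even
correlators on $K$. They therefore give $\mathcal D$ the same probability.
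Moreover,
\[
\|\varphi'\|_2^2\le\tfrac14\sum_{i\in K}\|\Phi_i\|_2^2\le2k|K|\gamma .
\]
The polynomial $\sum_{r<q}(i\varphi')^r/r!$ has degree at most $k(q-1)<|A|$, and it
differs from $u'$ by at most $|\varphi'|^q$ pointwise. In the second branch, the
probability that all of $A$ reads $-1$ is therefore
\[
\sum_{G\supseteq A}|\widehat{u'}(G)|^2\le\|\varphi'\|_{2q}^{2q}\le(2q-1)^{kq}(2k|K|\gamma)^q .
\]
The same bound holds for $A'$, and $\mathcal D$ implies one of these two events.
\end{proof}

\section{\label{app:mix}From one branch to a mixture: proofs}

\subsection{Amplification over windows}

The following argument is of the type introduced by Marton~\cite{marton}.

\begin{lemma}[Amplification]\label{lem:amp}
Suppose that the patterns of $\bm y\sim\mu$ on $m$ disjoint windows are
independent given a finite-valued variable $\omega$. For each window $b$, let
$\mathcal C_b$ be a convex set of pattern laws that contains all the conditional
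laws given $\omega$. Suppose that the pattern law of every order-$k$ branch on
window $b$ has total variation distance at least $\delta$ from $\mathcal C_b$. Then
Eq.~\eqref{eq:exp} holds.
\end{lemma}

\begin{proof}
Take an optimal coupling $(\ell,\bm x,\bm y)$, and draw $\omega$ from its
conditional law given $\bm y$. Let $\bar x_b$ and $\bar y_b$ be the patterns, and
put $I_b=I(\ell;\bar y_b\mid\omega)$ in nats. By conditional independence,
\[
\sum_bI_b\le I(\ell;\bar y_1,\dots,\bar y_m\mid\omega)\le\ln L .
\]
For fixed $\ell$, the law $\E[P_{\bar y_b|\omega}\mid\ell]$ belongs to
$\mathcal C_b$. The triangle inequality and convexity of $\TV$ give
\[
\delta\le\Pr[\bar x_b\ne\bar y_b\mid\ell]
+\E\big[\TV(P_{\bar y_b|\ell,\omega},P_{\bar y_b|\omega})\mid\ell\big].
\]
Average over $\ell$. By Pinsker's inequality the last term is then at most
$\sqrt{I_b/2}$. Summing over the disjoint windows and applying Cauchy--Schwarz
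gives $m\delta\le n\,\bar d(p,\mu)+\sqrt{m\ln L/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\mathcal C_b$ be the set of pattern laws with consecutive correlations at
least $\tau$ and mean absolute correlation at most $\chi$. This set is convex.
Suppose that a branch has distance $\delta'<\delta$ from it. The consecutive
correlations of that branch are then at least $\tau-2\delta'$, and its mean
absolute correlation is at most $\chi+2\delta'$.

In case (i), $4\delta'<2\tau-1$, so Theorem~\ref{thm:two} applies. It gives
\[
\chi+2\delta'\ge(2\tau-1-4\delta')^2\ge(2\tau-1)^2-8\delta',
\]
which contradicts $\delta'<\delta$. In case (ii), consecutive disagreements are at
most $\varepsilon_k$. By Theorem~\ref{thm:k}, all correlations in the window are at
least $1-6k^2\varepsilon_k>0.99>\chi+2\delta'$, again a contradiction.
Lemma~\ref{lem:amp} now gives the result.
\end{proof}

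\subsection{Proof of Corollary~\ref{cor:targets}}

In each case we find $m=\Omega(n)$ windows and a value $\delta>0$ independent of
$n$. Equation~\eqref{eq:exp} then proves the claim.

\emph{Case (a).} Use disjoint intervals of length $R$ and a constant $\omega$.
Their patterns depend on disjoint sets of steps, so they are independent. We have
$\tau=1-2\varepsilon$ and may take $\chi=1/(\varepsilon R)$. Choose $R$ large.

\emph{Case (b).} Suppose that sets at distance greater than $r$ are independent.
Use segments of length $R$ along the given axis, at mutual distance greater than
$r$. We may take $\chi=(2r+1)/R$. Choose $R$ large.

\emph{Windows for the Ising model.} By the Aizenman--Higuchi theorem~\cite{ah},
every infinite-volume Gibbs measure is a convex combination of the plus state
$\mu^+$ and its spin reversal. All of them therefore have the same pattern law on
a given finite window. Now place the window at the center of a growing box. Every
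subsequential limit of finite-volume Gibbs measures is an infinite-volume Gibbs
measure. Hence the pattern law converges to that of $\mu^+$, uniformly in the
boundary condition of the box.

Pack $\Omega(n)$ boxes of a fixed large size into the interior of the square,
separated by corridors, with one window at the center of each. Let $\omega$ be the
spins outside the boxes. By the Markov property the windows are independent given
$\omega$, and their conditional pattern laws are as close to that of $\mu^+$ as we
wish.

\emph{Case (c).} Under $\mu^+$, $\E y_iy_j\to M(T)^2$ as the distance
grows~\cite{fv}. Choose $\tau\in(1/2,\tau(T))$ and $\chi$ with
$M(T)^2<\chi<(2\tau-1)^2$. A long enough straight segment in a large enough box
then satisfies Assumption~\ref{as:win}, and Theorem~\ref{thm:exp}(i) applies.

\emph{Case (d).} Let $r=k+1$ and $\zeta=e^{-8/T}$. The window $K$ is the union of
two adjacent $r\times r$ squares $A$ and $A'$. For small $T$, the Peierls bound
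gives $\mu^+(y_i=-1)\le C_0\zeta$ with an absolute constant $C_0$, since the
shortest contour has four edges~\cite{fv}. All disagreements under $\mu^+$ are thus
at most $2C_0\zeta$. For small $T$, the window and its outer neighbors are all plus
with probability at least $1/2$. Flipping $A$ in such a configuration costs energy
$8r$. Hence the event of Lemma~\ref{lem:drop} has $\mu^+(\mathcal D)\ge\zeta^r/2$.

Let $\mathcal C_b$ be the convex set of pattern laws with all $d_{ij}\le3C_0\zeta$
and $\Pr[\mathcal D]\ge\zeta^r/3$. It contains the conditional laws when the boxes
are large. A branch within distance $\delta=\zeta^r/12$ of this set would have
$d_{ij}\le(3C_0+1)\zeta$ and $\Pr[\mathcal D]\ge\zeta^r/4$. For small $T$,
Lemma~\ref{lem:drop} applies with $q=\lceil r^2/k\rceil=r+2$ and gives
$\Pr[\mathcal D]\le C''\zeta^{r+2}$, where $C''$ depends only on $k$. The two
bounds conflict for all $T$ below some $T_k>0$. Lemma~\ref{lem:amp} completes the
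proof. \hfill$\square$

\section{\label{app:trade}The trade-off for the Markov chain: proofs}

\subsection{Proof of Proposition~\ref{prop:template}}

Number the sites $0,\dots,m$, so that step $t$ joins sites $t-1$ and $t$. For
branch $\ell$, put
\[
e_t=\Pr[x_{t-1}\ne x_t\mid\ell],\qquad b_t=\Pr[x_t\ne y_t\mid\ell].
\]
Averaged over $\ell$, we have $\E\sum_tb_t\le v$ and $\E\sum_te_t\le w+2v$. Declare
step $t$ a cut if $e_t>\varepsilon_k$. The bound on the number of cuts follows.

The cuts divide the sites into intervals, and Theorem~\ref{thm:k} applies to each
interval. Define $E_t$ within the interval containing $t$, and put
$\beta_t=2kE_t+b_t$. In each interval choose a site $a$ that minimizes $\beta_a$,
and set $\widehat y_t=y_a$ throughout the interval. Then
\[
\Pr[y_t\ne\widehat y_t\mid\ell]\le b_t+2k(E_t+E_a)+b_a\le2\beta_t .
\]
Each step contributes to at most $2k$ of the sums $E_t$. Summing over $t$ and
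averaging over $\ell$ gives $\E d_H(\bm y,\widehat{\bm y})\le8k^2(w+2v)+2v$.
\hfill$\square$

\subsection{Subsampling}

Both halves of Theorem~\ref{thm:tradeoff} use the spacing
$\Delta=\lfloor\bar\eta/\varepsilon\rfloor$, which satisfies
$\bar\eta/2\le\varepsilon\Delta\le\bar\eta$. Every $\Delta$-th spin of the target
forms a symmetric Markov chain with flip probability
$q=[1-(1-2\varepsilon)^\Delta]/2$. We have
\begin{equation}\label{eq:q}
\varepsilon\Delta(1-\bar\eta)\le q\le\varepsilon\Delta,\qquad\bar\eta/4\le q\le\bar\eta .
\end{equation}

\subsection{Lower bound}

Fix a mixture and a coupling with at most $\eta n$ mismatches on average.

\emph{Step 1 (a subchain).} Let $m=\lfloor n/\Delta\rfloor-1\ge8$ and $w=qm$. There
are $\Delta$ disjoint subchains with spacing $\Delta$ and $m$ steps. On one of them
the expected number of mismatches is at most $\eta n/\Delta\le4q(m+2)\le5w$. Keep
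this subchain, and treat the other qubits as hidden. Its wall indicators
$W_1,\dots,W_m$ under $\mu$ are independent with mean $q$.
Proposition~\ref{prop:template} with $v=5w$ gives at most $11w/\varepsilon_k$ cuts
on average, and
\[
\E d_H(\bm y,\widehat{\bm y})\le(88k^2+10)w .
\]

\emph{Step 2 (walls are close to cuts).} Add the two artificial cuts $0$ and $m+1$.
Let $r_t$ be the distance from step $t$ to the nearest cut of branch $\ell$. Put
$h=\lfloor q^{-1/2}\rfloor$ and $\rho_t=\min\{r_t,h\}$. Call a wall
\emph{isolated} if no other wall is at distance less than $2h$.

Consider an isolated wall at step $t$ and the sites $t-\rho_t,\dots,t+\rho_t-1$.
On these sites $\widehat{\bm y}$ is constant, while $\bm y$ changes sign once, in
the middle. They therefore contain $\rho_t$ mismatches. These site sets are
disjoint for different isolated walls. The expected number of walls that are not
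isolated is at most $4hqw$, and each has $\rho_t\le h$. Since $h^2q\le1$,
\begin{equation}\label{eq:rho}
\E\sum_tW_t\rho_t\le(88k^2+10)w+4w\le100k^2w .
\end{equation}

\emph{Step 3 (information in the label).} Put $\Lambda=\varepsilon_k/q$ and
$\lambda_t=1+\Lambda/(1+r_t)^2$. These numbers depend only on $\ell$. We use the
variational inequality $\mathrm{KL}(P'\|P)\ge\E_{P'}f-\ln\E_Pe^f$, with
$f=\sum_tW_t\ln\lambda_t$. It gives
\[
\mathrm{KL}(P_{W|\ell}\|P_W)\ge\E\Big[\sum_tW_t\ln\lambda_t\Bigm|\ell\Big]
-\sum_t\ln\big(1+q(\lambda_t-1)\big).
\]
The last sum is at most $\varepsilon_k\sum_t(1+r_t)^{-2}$. This is at most
$3\varepsilon_k$ times the number of cuts, including the artificial ones. Its
average over $\ell$ is therefore at most $33w+1$.

Next, $\ln\lambda_t\ge\ln\Lambda-2\ln(1+\rho_t)$. This is immediate if $r_t\le h$.
Otherwise the right side is negative, because $(1+h)^2>1/q>\Lambda$. The weights
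$W_t$ have total expectation $w$, so Jensen's inequality and Eq.~\eqref{eq:rho}
give
\[
\E\sum_tW_t\ln(1+\rho_t)\le w\ln(1+100k^2).
\]
Averaging over $\ell$, we obtain, in nats,
\begin{equation}
\ln L\ge I(\ell;\bm y)\ge I(\ell;W)
\ge w\Big[\ln\frac1q-k\ln9-\ln(32k^2)-2\ln(1+100k^2)-33\Big]-1 .
\end{equation}

\emph{Step 4 (the rate).} By Eq.~\eqref{eq:q}, the bracket is at least
$B:=\ln(1/\bar\eta)-k\ln9-C_1\ln k$ for a universal $C_1>0$. Also
$\lim_{n\to\infty}w/(\varepsilon n)\ge1-\bar\eta$. If $B\le0$ there is nothing to
prove. Otherwise
\[
(1-\bar\eta)B\ge B-\bar\eta\ln(1/\bar\eta)\ge B-1/e .
\]
Converting to bits proves Eq.~\eqref{eq:lower}. \hfill$\square$

\subsection{Upper bound}

Divide the sites into cells $0,\dots,m$ of $\Delta$ consecutive sites, where the
last cell may be shorter. Then $qm\le\varepsilon n$. Replace each spin of $\bm y$
by the first spin of its cell. This changes an expected fraction of at most
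$\varepsilon(\Delta-1)<\eta$ of the sites. It thus suffices to generate the
resulting string with total variation error tending to zero. That string is
described by a uniform initial sign and $m$ independent walls of probability $q$.

Let $j=\min\{k-1,\lfloor\log_2(1/q)\rfloor\}$, so that $j\ge1$. Let $B$ be a bit of
mean $q2^j\le1$, and let $W$ be the product of $B$ with an independent bit of mean
$2^{-j}$. Then $W$ has mean $q$. With $h_2$ the binary entropy,
\[
I(B;W)=h_2(q)-q2^jh_2(2^{-j})\le q\big[\log_2(e/q)-j\big].
\]
We use the soft-covering lemma~\cite{wyner}. It states that, for a finite
memoryless channel and any rate $\mathcal R>I(B;W)$, there are
$\lceil2^{m\mathcal R}\rceil$ input words of length $m$ whose uniformly mixed
outputs approach $P_W^{\otimes m}$ in total variation.

It remains to realize the output for each word $b\in\{0,1\}^m$ by one branch. Take
a hidden qubit $0$, and hidden qubits $(t,1),\dots,(t,j)$ for each step $t$. Let
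$c(l)$ be the cell of site $l$, and set
\begin{equation}
\varphi(s)=\frac\pi2\sum_{l=1}^ns_l\Big[\frac{1-s_0}2
+\sum_{t=1}^{c(l)}b_t\prod_{r=1}^j\frac{1-s_{(t,r)}}2\Big].
\end{equation}
This phase has degree at most $j+1\le k$. Discarding the hidden qubits is
equivalent to fixing their signs uniformly at random. Site $l$ is then flipped
exactly when the integer in brackets is odd. The initial sign is therefore uniform,
and walls occur independently with probabilities $b_t2^{-j}$, as required.

The rate per $\varepsilon n$ is at most $\log_2(e/q)-j$. If $j=k-1$,
Eq.~\eqref{eq:q} bounds this by $\log_2(1/\bar\eta)-k+5$. Otherwise it is at most
$\log_2e+1<5$. This proves Eq.~\eqref{eq:upper}.

Finally, take $j=0$ and list each word with both initial signs. Every branch is
then a deterministic string, and the rate is at most
$\log_2(e/q)\le\log_2(1/\bar\eta)+4$. \hfill$\square$

\end{document}
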